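\documentclass[letterpaper,11pt]{article}
\usepackage[sc]{mathpazo}
\usepackage{microtype,fullpage}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks]{hyperref}

\newcommand{\calB}{\mathcal{B}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calJ}{\mathcal{J}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calQ}{\mathcal{Q}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{claim}{Claim}

\begin{document}
\algrenewcommand\algorithmicrequire{\textbf{Input:}}
\algrenewcommand\algorithmicensure{\textbf{Output:}}

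\title{Apportionment with General Type Constraints:\\
The Limits of Monotone Non-Bossy Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Chilean parity mechanism distributes the seats among the parties by a divisor method, takes the most voted candidates of each party, and replaces some of them only if gender parity fails.
Mathieu and Verdugo showed that it is monotone: an elected candidate who gains votes remains elected.
We ask which constraints on the composition of a parliament can be enforced in this way.
We consider deterministic mechanisms, divisor methods with a positive first signpost (e.g.\ Jefferson and Webster), and parties with enough candidates of every type.

The Chilean mechanism is also non-bossy: a change in the votes of one candidate that affects neither her own result nor the party seats does not affect anybody else.
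We prove that a constraint can be enforced by a monotone and non-bossy mechanism that leaves admissible outcomes untouched if and only if the constraint is M-convex.
We then show that approximation does not help.
For a constraint given by a rational polytope of seat shares, and house sizes $h$ divisible by a suitable constant, either an exact mechanism exists, or every monotone and non-bossy mechanism sometimes violates the constraint by $\Omega(h)$ seats or replaces $\Omega(h)$ winners of an election that needed no correction.
The second case occurs exactly when some edge of the polytope is not parallel to a difference of two unit vectors.
With exact parity on two attributes, such as gender and age, every monotone and non-bossy mechanism replaces at least half of the winners of some perfectly balanced election.
\end{abstract}

\thispagestyle{empty}
\newpage

\section{Introduction}

Which requirements on the composition of a parliament can be met by correcting the result of an election?
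In the election of the Chilean Constitutional Convention of 2021, the requirement was gender parity.
The seats of a district went first to the parties, in proportion to their votes, and then to the most voted candidates of each party.
If one gender was over-represented, its weakest winners were replaced by candidates from their own parties.
Mathieu and Verdugo~\cite{MV} formalized this {\it greedy \& parity correction mechanism}.
They proved that it is monotone, and that it agrees with the uncorrected outcome on the longest possible prefix of the ranking of the candidates.

It is natural to ask for more than one parity constraint.
A law may also balance age or region, or recognize candidates who are neither women nor men.
If the parties have enough candidates of each type, a parliament meeting these requirements always exists.
The difficulty is that a vote counts twice: once for the candidate and once for the party.

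As an example, take two seats under the Jefferson method, and require one woman and one man, one of them young and the other old.
Party 1 has 100 votes, of which 97 are for a young woman.
Party 2 has 199 votes: 90 for an old woman, 80 for a young man, 19 for a young woman and 10 for an old man.
Each party gets one seat, and if the most voted candidate is elected, then party 2 has to seat the old man.
Now give him two more votes.
His party wins both seats, its two leaders form a balanced house, and he is no longer elected.
In this work we study for which constraints such a failure can be avoided.

\subsection{The Constraints that Can Be Corrected}

A {\it type constraint} is an arbitrary set of admissible vectors, each of which gives the number of seats of every type.
We isolate three properties of the Chilean mechanism.
It is {\it monotone}.
It is {\it faithful}, meaning that an outcome that is already admissible is not modified.
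And it is {\it non-bossy}: if the votes of one candidate change, and this alters neither the party seats nor her own result, then the same people are elected.
Throughout the paper, mechanisms are deterministic, the first signpost of the divisor method is positive, and every party has enough candidates of each type.

Our first main result is that a constraint can be enforced with these three properties if and only if it is {\it M-convex}, that is, it satisfies the integer version of the matroid exchange axiom.
The necessity assumes no objective function and no form for the mechanism, and it holds with two parties.
The same constraints are obtained if we ask only for monotonicity and the longest prefix property of~\cite{MV}, without non-bossiness.
When the party seats are fixed in advance, all these properties are compatible with every constraint.
The restriction is therefore due entirely to the fact that the party seats are computed from the votes.
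The mechanism is given in Section~\ref{sec:greedy} and the characterization in Section~\ref{sec:necessity}.

\subsection{A Linear Gap for Approximate Mechanisms}

In multidimensional apportionment, impossibilities can often be avoided by tolerating a few seats of deviation~\cite{CCV}.
Our second main result shows that this is not the case here.
We describe the constraint by a rational polytope of seat shares, and we let the house size $h$ grow along the multiples of a constant.
We allow the mechanism both to violate the constraint and to replace winners needlessly, and we call its {\it error} the larger of these two quantities in the worst case.
If every edge of the polytope is parallel to a difference of two unit vectors, then some monotone and non-bossy mechanism has error zero.
Otherwise, every such mechanism has error $\Omega(h)$, already with three parties.
This is proved in Section~\ref{sec:gap}.

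In Section~\ref{sec:consequences} we apply these results to concrete laws.
The linear bound holds for a 40\%--60\% rule on two attributes, and for equality between women and men in the presence of a third type.
For exact parity on $k$ binary attributes, with $h$ divisible by $2^k$, the fraction of the winners of a balanced election that a monotone and non-bossy mechanism can guarantee to keep lies between $2^{-k}$ and $2^{1-k}$.

\subsection{Literature Overview}

The closest work is that of Mathieu and Verdugo~\cite{MV}, from which we take the model, the supply condition, monotonicity and the longest prefix property.
They treat two types, and their lower bounds concern the distance of specific methods to the fair share.
Their second mechanism, based on the biproportional method of Balinski and Demange~\cite{BD}, does not start from the most voted candidates, and it is outside the scope of our results.
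The interaction between two levels of apportionment was raised by Demange~\cite{Demange}, and background on divisor methods can be found in~\cite{BY,Puk}.
Cembrano et al.~\cite{CCV,CCDV} study proportionality in three or more dimensions, where small deviations from the marginals restore the existence of solutions.

Bredereck et al.~\cite{BFILS} and Celis et al.~\cite{CHV} study the complexity of committee selection under diversity constraints.
Matroids delimit the guarantees of the greedy algorithm~\cite{Gale,Edmonds} and of certain proportional voting rules~\cite{MPS,KPS}.
In matching markets, M-convexity is a standard sufficient condition for good mechanisms to exist~\cite{KTY,HKY}, and Imamura and Kawase~\cite{IK} show that a matroidal condition on the constraint of each school is necessary to guarantee efficiency, individual rationality and strategy-proofness.
None of these works has party seats that depend on the votes, which is the source of our lower bounds.

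Non-bossiness is due to Satterthwaite and Sonnenschein~\cite{SS}, and Root and Ahn~\cite{RA} study strategy-proof and non-bossy allocation under arbitrary constraints.
Our Lemma~\ref{lem:reinforce} is the analogue of a standard fact from this literature; see Svensson~\cite{Svensson}.
Lemma~\ref{lem:nested} is in the spirit of the theory of stable matchings in matroids developed by Fleiner~\cite{Fleiner}.
For M-convex sets and base polytopes, see the books of Murota~\cite{Murota} and Fujishige~\cite{Fujishige}.

\section{Preliminaries}
\label{sec:prelim}

There are $h$ seats, $n$ parties and $d$ types.
Every candidate in a finite set $\calC$ has one party and one type, and $\calC_i$ is the set of candidates of party $i$.
The votes form a vector $v\in\RR_+^{\calC}$, and $\calQ_i=\sum_{c\in\calC_i}v_c$ is the total of party $i$.
The candidates are ranked by decreasing votes, with ties broken by a fixed order.
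For $S\subseteq\calC$ we write $S_i=S\cap\calC_i$, and the {\it type vector} $\chi(S)\in\ZZ_+^d$ counts the members of $S$ of each type.
We denote unit vectors by $e_t$, the sum of the entries of $x$ by $|x|$, and the entrywise minimum of $x$ and $y$ by $x\wedge y$.

\subsection{Divisor Methods and the Type Oblivious Solution}

We fix a {\it signpost sequence} $\gamma$ with $0=\gamma(0)<\gamma(1)<\gamma(2)<\cdots$ and $k-1\le\gamma(k)\le k$ for every $k\ge1$.
The assumption $\gamma(1)>0$ holds for Jefferson, where $\gamma(k)=k$, and for Webster, where $\gamma(k)=k-1/2$.
It excludes methods such as Adams.
The divisor method awards one seat for each of the $h$ largest quotients $\calQ_i/\gamma(k)$, with $i\in[n]$ and $k\ge1$, breaking ties by a fixed order of the parties.
We denote the resulting party seats by $\calJ(v)$.
If a candidate of party $p$ gains votes, then $\calJ_p$ does not decrease and no other $\calJ_i$ increases.

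We say that $v$ is {\it untied} if the $h$-th largest quotient is strictly larger than the next one.
The positive untied vectors with given party seats are described by strict linear inequalities, so they form an open convex set.

A {\it committee} is a set $\calE\subseteq\calC$ with $|\calE_i|=\calJ_i(v)$ for every party $i$.
The {\it type oblivious solution} $\calT(v)$ is the committee formed by the top $\calJ_i(v)$ candidates of each party $i$.

\subsection{The Apportionment Problem with Type Constraints}

A {\it type constraint} is a nonempty set $\calB\subseteq\{x\in\ZZ_+^d:|x|=h\}$, and a set $\calE$ of candidates is {\it admissible} if $\chi(\calE)\in\calB$.
We only consider instances that satisfy the {\it supply condition}: every party has at least $\max_{x\in\calB}x_t$ candidates of each type $t$.
The setting of~\cite{MV} is the case where $d=2$ and $\calB$ is given by $|x_1-x_2|\le1$.

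\begin{definition}
A mechanism $\calM$ assigns a committee $\calM(v)$ to every instance.
It is valid if $\calM(v)$ is always admissible.
We consider the following properties, where $v$ and $v'$ are any two vote vectors that differ in a single candidate $c$.
\begin{enumerate}[label=(\Roman*)]
\item {\bf Monotonicity.} If $c\in\calM(v)$ and $v'_c>v_c$, then $c\in\calM(v')$.
\item {\bf Non-bossiness.} If $\calJ(v)=\calJ(v')$, and $c$ belongs to both or to neither of $\calM(v)$ and $\calM(v')$, then $\calM(v)=\calM(v')$.
\item {\bf Faithfulness.} If $\calT(v)$ is admissible, then $\calM(v)=\calT(v)$.
\item {\bf Prefix optimality.} No admissible committee agrees with $\calT(v)$ on a longer initial segment of the ranking than $\calM(v)$ does.
\end{enumerate}
\end{definition}

Prefix optimality implies faithfulness, which in turn implies the exactness property of~\cite{MV}.
We allow real votes only for convenience.
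The vote vectors at which our lower bounds evaluate a mechanism can all be taken rational.
Hence the bounds also hold with integer votes for mechanisms that are invariant under scaling, as required in~\cite{MV}.

\begin{definition}
\label{def:mconvex}
A type constraint $\calB$ is M-convex if for all $x,y\in\calB$ and every type $t$ with $x_t>y_t$, there is a type $u$ with $x_u<y_u$ such that $y+e_t-e_u\in\calB$.
\end{definition}

This is one of several equivalent forms of the exchange axiom~\cite[Chapter 4]{Murota}.
We use two standard sources of M-convex sets~\cite{Murota,Fujishige}.
The first is the set of integer points of an integral polytope all of whose edges are parallel to vectors of the form $e_t-e_u$.
The second is any nonempty set of integer vectors defined by $x\ge0$, $|x|=h$, and lower and upper bounds on the sums $\sum_{t\in G}x_t$, where $G$ ranges over a laminar family.

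\section{The Greedy Mechanism for General Type Constraints}
\label{sec:greedy}

In this section we extend the Chilean mechanism to an arbitrary type constraint.
We call a set $S\subseteq\calC$ {\it independent} if $\chi(S)\le x$ for some $x\in\calB$.

\begin{algorithm}[H]
\caption{Greedy Selection}\label{alg:greedy}
\begin{algorithmic}[1]
\Require A ranking of the candidates, party seats $\calJ$ and a type constraint $\calB$.
\Ensure An admissible committee.
\State Initialize $S\leftarrow\emptyset$.
\For{each candidate $c$, from the top of the ranking to the bottom}
\State Let $i$ be the party of $c$.
\If{$|S_i|<\calJ_i$ and $S\cup\{c\}$ is independent} $S\leftarrow S\cup\{c\}$.
\EndIf
\EndFor
\State Return $S$.
\end{algorithmic}
\end{algorithm}

The {\it greedy mechanism} runs Algorithm~\ref{alg:greedy} with the party seats $\calJ(v)$.
It is clearly invariant under scaling.
For gender parity it coincides with the greedy \& parity correction mechanism.
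Indeed, when $\calT(v)$ is unbalanced, both keep its best $\lceil h/2\rceil$ members of the over-represented type, and fill the other seats of each party with its best candidates of the other type.

\begin{theorem}
\label{thm:greedy}
For every type constraint $\calB$, the greedy mechanism is valid, non-bossy and prefix optimal, and it is monotone under vote increments that do not change the party seats.
If $\calB$ is M-convex, then it is monotone.
\end{theorem}

We first study the effect of a change in the party seats.

\begin{lemma}
\label{lem:nested}
Let $\calB$ be M-convex.
Let $\calE$ and $\calE'$ be the outputs of Algorithm~\ref{alg:greedy} for the same ranking and party seats $\calJ$ and $\calJ'$, where $|\calJ|=|\calJ'|=h$ and $\calJ'_i\le\calJ_i$ for every $i\ne p$.
Then $\calE_p\subseteq\calE'_p$.
\end{lemma}

\begin{proof}
We start by showing that the admissible subsets of $\calC$ are the bases of a matroid.
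Let $F$ and $F'$ be admissible and let $c\in F'\setminus F$ have type $t$.
If $F\setminus F'$ contains a candidate of type $t$, we can replace it by $c$ in $F$.
Otherwise $\chi_t(F')>\chi_t(F)$, and Definition~\ref{def:mconvex} gives a type $u$ with $\chi_u(F')<\chi_u(F)$ such that any candidate of type $u$ in $F\setminus F'$ can be replaced by $c$.
This is the base exchange axiom for the complements of the admissible sets, and the assertion follows by matroid duality.
By the supply condition, the independent sets of this matroid are those defined above.
Let $\cl$ be its closure operator.

Run the two executions in parallel.
Let $S$ and $S'$ be the current sets, and let $r_i=\calJ_i-|S_i|$ and $r'_i=\calJ'_i-|S'_i|$ be the numbers of vacant seats.
We show that, as long as $r_p>0$,
\begin{equation}
\label{eq:invariant}
\cl(S')\subseteq\cl(S)\quad\text{and}\quad r'_i\le r_i\ \text{ for every }i\ne p.
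\end{equation}
This holds initially.
It implies $|S'|\le|S|$, hence $\sum_ir'_i\ge\sum_ir_i$, and therefore $r'_p\ge r_p>0$.
Let $c\in\calC_i$ be the next candidate.
If the executions take the same decision, then \eqref{eq:invariant} is preserved.
If only the second accepts $c$, then $r'_i>0$, and so $r_i>0$, whether or not $i=p$.
Thus $c\in\cl(S)$, and \eqref{eq:invariant} is preserved.
If only the first accepts $c$, then $c\notin\cl(S)$, so $c\notin\cl(S')$ and we must have $r'_i=0$.
Again \eqref{eq:invariant} is preserved, and moreover $i\ne p$.
Hence no candidate of $p$ is accepted only by the first execution while $r_p>0$, and once $r_p=0$ the first execution accepts no further candidate of $p$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:greedy}]
A set $S$ is contained in an admissible committee if and only if it is independent and $|S_i|\le\calJ_i$ for every $i$.
Indeed, if $\chi(S)\le x\in\calB$, we can distribute the types in $x-\chi(S)$ arbitrarily over the vacant seats, and the supply condition provides the candidates.
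Order the committees lexicographically, so that the larger of two committees is the one containing the top candidate of their symmetric difference.
It follows that Algorithm~\ref{alg:greedy} returns the largest admissible committee $\calE$, and in particular the mechanism is valid.

\medskip\noindent{\bf Prefix optimality.}
The largest of all committees is $\calT(v)$.
So $\calE$ lies lexicographically between $\calT(v)$ and any admissible committee $F$, and it shares every common prefix of $\calT(v)$ and $F$.

\medskip\noindent{\bf Non-bossiness.}
If $\calJ(v)=\calJ(v')$, the admissible committees are the same for $v$ and $v'$.
If the two outputs agree on $c$, their comparison does not depend on the position of $c$ in the ranking.
Each is at least as large as the other, so they are equal.

\medskip\noindent{\bf Monotonicity.}
Let $c\in\calE_p$ gain votes.
First move $c$ up in the ranking and keep the party seats.
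The set accepted before reaching $c$ can only shrink, so $c$ is still accepted.
Then replace $\calJ(v)$ by $\calJ(v')$.
If $\calB$ is M-convex, Lemma~\ref{lem:nested} shows that $c$ remains elected.
\end{proof}

\section{Characterization of the Constraints that Can Be Corrected}
\label{sec:necessity}

We now show that no other mechanism achieves these properties for more constraints.

\begin{theorem}
\label{thm:characterization}
For every signpost sequence with $\gamma(1)>0$ and every type constraint $\calB$, the following are equivalent over the instances satisfying the supply condition.
\begin{enumerate}[label=(\alph*)]
\item $\calB$ is M-convex.\label{ch:a}
\item There is a valid mechanism that is monotone, non-bossy and faithful.\label{ch:b}
\item There is a valid mechanism that is monotone and prefix optimal.\label{ch:c}
\end{enumerate}
Each of \ref{ch:b} and \ref{ch:c} implies \ref{ch:a} even if it is only required for two parties.
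\end{theorem}

Non-bossiness cannot be omitted from \ref{ch:b}; an example is given in the Appendix.
Before the proof we develop a tool that is used in all our lower bounds.

\subsection{Moving Seats between Parties}
\label{sec:moves}

In this subsection $\calM$ is a monotone and non-bossy mechanism, not necessarily valid.
Monotonicity protects only the candidate who gains votes.
Our goal is to reach vote vectors at which any candidate of a party can trigger the same transfer of a seat, so that all its elected candidates are protected at once.

\begin{lemma}
\label{lem:reinforce}
Let $v$ and $v'$ be positive and untied, with $\calJ(v)=\calJ(v')$.
If $v'_c\ge v_c$ for every $c\in\calM(v)$ and $v'_c\le v_c$ for every $c\notin\calM(v)$, then $\calM(v')=\calM(v)$.
\end{lemma}

\begin{proof}
A neighborhood of the segment from $v$ to $v'$ consists of vectors with the same party seats.
By subdividing the segment, we can go from $v$ to $v'$ inside this neighborhood in finitely many steps, each of which raises one member of $\calM(v)$ or lowers one non-member.
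At each step monotonicity preserves the result of that candidate, and then non-bossiness preserves the committee.
\end{proof}

We use instances in which every party has $2h$ {\it principal} candidates of each type and many {\it reserve} candidates of arbitrary types.
The reserves serve to adjust the party totals.
A {\it state} consists of
\begin{itemize}
\item an untied vote vector with distinct entries in $(0,2)\setminus\{1\}$, in which every reserve has less than one vote, and
\item a {\it list} $L_i$ for each party $i$, which is a possibly empty initial segment of the ranking of $\calC_i$ whose members have more than one vote.
\end{itemize}
From a state with party seats $\calJ$ we consider two kinds of moves, each with a {\it reference vector} $R\in\RR^n$.
\begin{description}
\item[Edit.] We delete some unelected candidates from the lists.
We may also replace the list of a party without seats by any set of its candidates having more than one vote.
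The reference vector is $R_i=(\gamma(\calJ_i)+\gamma(\calJ_i+1))/2$.
\item[Transfer from $q$ to $p$.] This requires $p\ne q$ and $\calJ_q\ge1$, and it keeps the lists.
The reference vector is the same as for an edit, except that $R_p=\gamma(\calJ_p+1)$ and $R_q=\gamma(\calJ_q)$.
\end{description}

\begin{lemma}
\label{lem:moves}
Consider a state with totals $\calQ$, party seats $\calJ$ and outcome $\calE$.
Consider a move with reference vector $R$, and let $\sigma$ satisfy $5dh<\sigma R_i<\calQ_i-5dh$ for every $i$.
Then there is a state with the lists prescribed by the move, with totals arbitrarily close to $\sigma R$, and with an outcome $\calE'$ such that the following holds.
\begin{enumerate}[label=(\alph*)]
\item For an edit, the party seats are $\calJ$ and $\calE'=\calE$.
\item For a transfer from $q$ to $p$, the party seats are $\calJ+e_p-e_q$, and we have $\calE_p\subseteq\calE'_p$ and $\calE'_q\subseteq\calE_q$.
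The set of candidates with more than one vote is unchanged.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $v$ be the current vote vector.
We construct a vector $v^*$ as follows.
Slightly raise every elected candidate and slightly lower every unelected principal, keeping the order of these candidates and without reaching the values $0$, $1$ or $2$.
In the case of an edit, also halve the votes of every unelected principal that is not in the new lists.
In each party, the principals and the elected reserves hold fewer than $5dh$ votes in total, both before and after these changes.
By the choice of $\sigma$, we can therefore multiply the votes of the unelected reserves of party $i$ by a factor in $(0,1)$ so that its total becomes $\sigma R_i$.

The vector $v^*$ is strictly larger than $v$ on $\calE$ and strictly smaller elsewhere.
The prescribed lists are initial segments under $v^*$.
For an edit, this is because any other candidate with more than one vote is elected, so she was not in the old list and ranks below all its members.
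These properties persist in a small open cube $U$ centered at $v^*$.
By Lemma~\ref{lem:reinforce}, every untied vector of $U$ with party seats $\calJ$ has outcome $\calE$.
For an edit, $v^*$ is untied with party seats $\calJ$, and we take any nearby vector with distinct entries.

For a transfer, exactly $h-1$ quotients at $v^*$ exceed $\sigma$, and exactly two are equal to $\sigma$.
After shrinking $U$, the last seat is decided throughout $U$ by the sign of the linear function
\[
g=\frac{\calQ_p}{\gamma(\calJ_p+1)}-\frac{\calQ_q}{\gamma(\calJ_q)},
\]
which vanishes at $v^*$.
If $g<0$, the vector is untied with party seats $\calJ$.
If $g>0$, it is untied with party seats $\calJ+e_p-e_q$.
Choose $v'\in U$ with distinct entries and $g(v')>0$.
If $v'$ is close enough to $v^*$, then $g$ can be made negative inside $U$ by lowering any single candidate of $p$, and also by raising any single candidate of $q$.
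Let $\calE'=\calM(v')$.
If $c\in\calE_p$, then lowering $c$ from $v'$ gives the outcome $\calE$, and monotonicity yields $c\in\calE'$.
If $c\in\calE'_q$, then raising $c$ from $v'$ gives the outcome $\calE$, and monotonicity yields $c\in\calE$.
\end{proof}

\paragraph{Initial states and their size.}
Given party seats $\calJ$ and a sequence of at most $2h$ types for each list, we build an {\it initial state} as follows.
We give the principals distinct votes in $(1,2)$, with the lists on top.
We then add reserves until the totals are close to $\sigma_0R$, where $R$ is the reference vector of an edit,
\[
\sigma_0=100\,dh\,\Gamma^6\quad\text{and}\quad\Gamma=2(h+1)/\gamma(1).
\]
We check that Lemma~\ref{lem:moves} applies to every move made in this paper.
If the totals are close to $\sigma R$ and the next move has reference vector $R'$, we use
$\sigma'=\frac{h}{h+1}\,\sigma\min_iR_i/R'_i$.
This meets the hypothesis of the lemma as long as all the entries of $\sigma R$ and $\sigma'R'$ exceed $6dh(h+1)$.

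Each state we use is reached from an initial one by at most $h+2$ moves.
They consist of at most one edit and at most two {\it runs}, where a run is a sequence of consecutive transfers from the same $q$ to the same $p$.
The entries of a reference vector lie in $[\gamma(1)/2,h+1]$, so the minimum above is at least $1/\Gamma$ for the edit and for the first transfer of each run.
For the other transfers of a run it is attained at $p$, and the product of these minima telescopes to at least $1/\Gamma$.
Hence $\sigma$ never falls below $\sigma_0/(8\Gamma^5)$, and the entries of $\sigma R$ always exceed $12dh(h+1)$.
For fixed $d$ and $\gamma$, a number of candidates polynomial in $h$ is enough.

\begin{lemma}
\label{lem:sandwich}
Suppose that $|\calT(v)\setminus\calM(v)|\le D$ whenever $\calT(v)$ is admissible.
Consider a state with party seats $\calJ$ and outcome $\calE$, and let $\calJ'=\calJ+r(e_p-e_q)$, where $0\le r\le\calJ_q$.
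Suppose that the totals allow a run of $r$ transfers from $q$ to $p$, that $|L_i|\ge\calJ'_i$ for every $i$, and that the set $\calT'$ formed by the first $\calJ'_i$ members of each list is admissible.
Then
\[
|\calE_p\setminus\calT'|\le D\quad\text{and}\quad|\calT'_q\setminus\calE|\le D.
\]
\end{lemma}

\begin{proof}
After the run, the outcome $\calE'$ satisfies $\calE_p\subseteq\calE'_p$ and $\calE'_q\subseteq\calE_q$.
The type oblivious solution is now $\calT'$, so $|\calE'\setminus\calT'|=|\calT'\setminus\calE'|\le D$.
\end{proof}

\subsection{Deriving the Exchange Axiom}

\begin{proof}[Proof of Theorem~\ref{thm:characterization}]
By Theorem~\ref{thm:greedy}, \ref{ch:a} implies \ref{ch:b} and \ref{ch:c}.
Assume that \ref{ch:b} holds for two parties, so that Lemma~\ref{lem:sandwich} applies with $D=0$.

\begin{claim}
\label{claim:step}
For distinct $x,y\in\calB$ there are types $b$ and $u$ with $x_b>y_b$, $x_u<y_u$ and $y+e_b-e_u\in\calB$.
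\end{claim}

\begin{claim}
\label{claim:local}
Let $z\in\ZZ_+^d$.
If $z+e_a+e_b$ and $z+e_u+e_w$ belong to $\calB$, then so does $z+e_a+e_u$ or $z+e_a+e_w$.
\end{claim}

We first deduce \ref{ch:a} from the claims, by induction on $\|x-y\|_1$.
Let $x,y\in\calB$ with $x_t>y_t$, and let $y'=y+e_b-e_u$ be given by Claim~\ref{claim:step}.
If $b=t$ we are done.
Otherwise $x_t>y'_t$ and $y'$ is closer to $x$, so there is a type $w$ with $x_w<y'_w$ and $y'+e_t-e_w\in\calB$.
Since $y'_b\le x_b$ we have $w\ne b$.
Hence $x_w<y_w$, and $z=y-e_u-e_w$ is non-negative.
Both $z+e_t+e_b$ and $z+e_u+e_w$ belong to $\calB$.
By Claim~\ref{claim:local}, so does $y+e_t-e_w$ or $y+e_t-e_u$, as required.

\medskip\noindent{\bf Proof of Claim~\ref{claim:step}.}
Let $z=x\wedge y$ and $k=|z|<h$.
Let $L_1$ consist of a set $Z$ with type vector $z$, followed by candidates with type vector $x-z$.
Let $L_2$ have type vector $y-z$.
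Take an initial state with party seats $(k+1,h-k-1)$, and let $\calE$ be its outcome.
For the party seats $(h,0)$ and $(k,h-k)$, the lists give the type vectors $x$ and $y$, respectively.
Lemma~\ref{lem:sandwich} yields $Z\subseteq\calE_1\subseteq L_1$ and $\calE_2\subseteq L_2$.
Thus $\calE$ is obtained from $Z\cup L_2$ by adding one member of $L_1\setminus Z$ and removing one member of $L_2$.
Since $\calE$ is admissible, their types $b$ and $u$ prove the claim.

\medskip\noindent{\bf Proof of Claim~\ref{claim:local}.}
Suppose that neither vector belongs to $\calB$.
Let $L_1$ consist of a set $Z$ with type vector $z$, followed by three candidates $c_0,c_1,c_2$ of types $a,u,w$.
Let $L_2$ consist of two candidates $c'_1,c'_2$ of types $u,w$.
Take an initial state with party seats $(h-1,1)$.
Lemma~\ref{lem:sandwich}, applied with the party seats $(h-2,2)$, shows that the outcome is $Z\cup\{f,c'_j\}$ for some $f\in\calC_1\setminus Z$ and $j\in\{1,2\}$.
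By our supposition, $f\ne c_0$.

We show that $f\in\{c_1,c_2\}$.
If $f\ne c_j$, then $c_0$, $c_j$ and $c'_{3-j}$ are unelected, and we delete them by an edit.
The outcome does not change, and the type oblivious solution becomes the admissible set $Z\cup\{c_{3-j},c'_j\}$.
Faithfulness gives $f=c_{3-j}$.

Now return to the initial state and transfer the seat of party 2 to party 1.
The new outcome $\calE'$ contains $Z\cup\{f\}$.
By an edit, give party 2 a list with a single candidate of type $b$.
For the party seats $(h-1,1)$, the lists now give the type vector $z+e_a+e_b\in\calB$, so $c_0\in\calE'$ by Lemma~\ref{lem:sandwich}.
Therefore $\calE'=Z\cup\{c_0,f\}$.
This set is not admissible, which is a contradiction.

\medskip
It remains to show that \ref{ch:c} implies \ref{ch:a}.
Let $x,y\in\calB$ with $x_t>y_t$, and let $z=x\wedge y$.
We build a two-party instance whose ranking begins with a candidate $c_0\in\calC_1$ of type $t$.
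She is followed by a set $Z\subseteq\calC_2$ with type vector $z$, and then by a set $W\subseteq\calC_2$ with type vector $y-z$.
We add candidates with fewer votes so that the supply condition holds, all votes are positive and distinct, and $\calQ_1/\gamma(1)=\calQ_2/\gamma(h)$.
Finally, we raise $c_0$ very slightly.
The party seats are then $(1,h-1)$, and any candidate of party 2 can change them to $(0,h)$ by a gain that does not alter the ranking.

Since $z+e_t\le x$, some admissible committee contains $Z\cup\{c_0\}$.
So does the type oblivious solution, and prefix optimality implies that the outcome $\calE$ contains this set.
If a candidate $c\in\calE_2$ gains votes as above, the type oblivious solution becomes the admissible set $Z\cup W$, which must then be the outcome.
By monotonicity, $c\in Z\cup W$.
Hence $\calE$ is obtained from $Z\cup W$ by adding $c_0$ and removing a member of $W$.
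The type $u$ of this member satisfies $x_u<y_u$ and $y+e_t-e_u\in\calB$.
\end{proof}

The last argument also applies to set-valued mechanisms that are monotone in the sense of~\cite{MV} and all of whose outcomes are admissible and prefix optimal.

\section{A Linear Lower Bound for Approximate Mechanisms}
\label{sec:gap}

The contradictions in Theorem~\ref{thm:characterization} involve only one or two seats, which might be negligible in a large parliament.
In this section we show that they cannot be confined to a few seats.
Let $\calP\subseteq\{\pi\in\RR_+^d:|\pi|=1\}$ be a nonempty rational polytope of seat shares.
For a house size $h$ such that $h\calP$ has integral vertices, we consider the type constraint $\calB_h=h\calP\cap\ZZ^d$.
We write $\dist$ for the $\ell_1$ distance.

\begin{definition}
\label{def:error}
The error of a mechanism $\calM$ is the least $D\ge0$ such that, in every instance, the following holds.
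\begin{enumerate}[label=(\alph*)]
\item We have $\dist(\chi(\calM(v)),h\calP)\le D$.
\item If $\chi(\calT(v))\in\calB_h$, then $|\calT(v)\setminus\calM(v)|\le D$.
\end{enumerate}
\end{definition}

A mechanism has error zero if and only if it is valid and faithful.
The second condition concerns only elections that satisfy the constraint exactly, so it does not become more demanding when the first is relaxed.

\begin{theorem}
\label{thm:gap}
For every nonempty rational polytope $\calP$ of seat shares there are a positive integer $h_0$ and a constant $\eta>0$ such that the following holds for every multiple $h$ of $h_0$ and every signpost sequence with $\gamma(1)>0$.
\begin{enumerate}[label=(\alph*)]
\item If every edge of $\calP$ is parallel to a vector $e_t-e_u$, then there is a monotone and non-bossy mechanism with error zero.\label{gap:a}
\item Otherwise, every monotone and non-bossy mechanism has error at least $\eta h$, even over the instances with three parties.\label{gap:b}
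\end{enumerate}
\end{theorem}

The proof rests on the following geometric fact.
It provides a type $a$ that can grow at the expense of a set $S$ of types, but only if some further type grows as well.

\begin{lemma}
\label{lem:geometry}
Suppose that $\calP$ has an edge that is not parallel to any vector $e_t-e_u$.
Then there are rational points $x,y\in\calP$, a type $a$ with $x_a>y_a>0$, and a constant $C\ge1$ with the following property.
Let $S=\{t:x_t<y_t\}$ and $O=[d]\setminus(S\cup\{a\})$.
For every $h>0$ and $\xi\in\RR^d$,
\begin{equation}
\label{eq:geometry}
\xi_a-hy_a\le C\Big(\dist(\xi,h\calP)+\sum_{t\in O}|\xi_t-hy_t|\Big).
\end{equation}
\end{lemma}

\begin{proof}
Let $y$ be the midpoint of the edge and let $f$ be its direction.
The vectors $w$ whose set of maximizers over $\calP$ is this edge form a nonempty open subset of the hyperplane $f^{\perp}$.
By assumption, this hyperplane differs from every hyperplane $\{w:w_t=w_u\}$, so we can choose such a $w$ with distinct entries.
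Let $a$ be the type in the support of $f$ with the largest entry of $w$, and orient $f$ so that $f_a>0$.
For small $\varepsilon>0$ both $y-\varepsilon f$ and $y+\varepsilon f$ belong to $\calP$, and in particular $y_a>0$.

For $\pi\in\calP$ let $S(\pi)=\{t:\pi_t<y_t\}$.
Consider the points $\pi\in\calP$ with $\pi_a>y_a$ and $S(\pi)\subseteq\{t:w_t<w_a\}$.
The point $y+\varepsilon f$ is one of them.
Let $S$ be inclusion-wise minimal among their sets $S(\pi)$, and note that $S\ne\emptyset$ since $|\pi|=|y|$.
Let $x$ be a rational maximizer of $\pi_a$ over $\{\pi\in\calP:\pi_t\ge y_t\text{ for every }t\notin S\}$.
Then $x_a>y_a$, and $S(x)=S$ by minimality.

Suppose that $\pi\in\calP$ agrees with $y$ on $O$ and that $\pi_a>y_a$.
Minimality gives $S(\pi)=S$, and since $|\pi|=|y|$ we obtain
\[
\langle w,\pi-y\rangle=\sum_{t\in S}(w_a-w_t)(y_t-\pi_t)>0.
\]
This is impossible, because $y$ maximizes $w$ over $\calP$.
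Hence the maximum of $\pi_a$ over the points of $\calP$ that agree with $y$ on $O$ is $y_a$.
By linear programming duality there are multipliers $(\lambda_t)_{t\in O}$ such that $\pi_a-y_a\le\sum_{t\in O}\lambda_t(\pi_t-y_t)$ for every $\pi\in\calP$.
Let $C\ge1$ be an upper bound on every $|\lambda_t|$.
The function $\xi\mapsto\xi_a-hy_a-\sum_{t\in O}\lambda_t(\xi_t-hy_t)$ is non-positive on $h\calP$ and is $C$-Lipschitz in the $\ell_1$ norm.
This gives \eqref{eq:geometry}.
\end{proof}

We will let two parties compete for the seats of type $a$.
Transfers between them show that the types in $O$ receive almost no extra seats, so type $a$ cannot grow much.
Transfers to a third party show that it has to grow.

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
In case \ref{gap:a}, let $h_0$ be such that $h_0\calP$ has integral vertices.
Then $\calB_h$ is M-convex and Theorem~\ref{thm:greedy} applies.

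In case \ref{gap:b}, take $x,y,a,S,O$ and $C$ from Lemma~\ref{lem:geometry}.
Write $x-y=\kappa(X-Y)$, where $\kappa>0$ and $X,Y\in\ZZ_+^d$ have disjoint supports.
Then $X\ge e_a$, the support of $Y$ is $S$, and $X$ and $Y$ have the same sum, which we denote by $s$.
Since $y$ is positive on $S\cup\{a\}$, there is a rational $\beta\in(0,\kappa]$ with $\beta(se_a+Y)\le y$.
Choose $h_0$ so that $h_0\calP$ has integral vertices, $h_0y$ is integral, and $\beta h_0$ is an integer that is at least $8$.
For a multiple $h$ of $h_0$, let
\[
k=\beta h,\qquad K=ks,\qquad z=hy-Ke_a-kY.
\]
Then $z\in\ZZ_+^d$ and $|z|=h-2K$.
Since $\calP$ contains the segment from $y$ to $x$, we have
\begin{equation}
\label{eq:segment}
z+Ke_a+jX+(k-j)Y=hy+j(X-Y)\in\calB_h\quad\text{for every }j\in\{0,\ldots,k\}.
\end{equation}

Let $\calM$ be monotone and non-bossy, with error $D$ over the instances with three parties.
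Consider an initial state with party seats $\calJ=(h-K,K,0)$ and lists
\[
L_1=(Z,A_1,W_1),\qquad L_2=(A_2,W_2),\qquad L_3=\emptyset.
\]
Here $Z$ has type vector $z$, each $A_i$ consists of $K$ candidates of type $a$, and each $W_i$ consists of $k$ consecutive blocks with type vector $Y$, so that $|W_i|=K$.
Let $\calE$ be the outcome, let $\alpha_i=|\calE\cap A_i|$, and let $\alpha=\alpha_1+\alpha_2$.

\medskip\noindent{\bf An upper bound on $\alpha$.}
For both party seats $(h,0,0)$ and $(h-2K,2K,0)$, the lists give the type vector $hy$.
By Lemma~\ref{lem:sandwich},
\[
|\calE_1\setminus L_1|\le D,\qquad|\calE_2\setminus L_2|\le D,\qquad|Z\setminus\calE|\le D.
\]
The listed candidates with a type in $O$ all belong to $Z$, and $z$ agrees with $hy$ on $O$.
Thus $\sum_{t\in O}|\chi_t(\calE)-hy_t|\le3D$, and \eqref{eq:geometry} gives $\chi_a(\calE)\le hy_a+4CD$.
We also have $\chi_a(\calE)\ge z_a-D+\alpha=hy_a-K-D+\alpha$.
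Therefore
\begin{equation}
\label{eq:upper}
\alpha\le K+5CD.
\end{equation}

\noindent{\bf A lower bound on $\alpha$.}
Let $\{i,i'\}=\{1,2\}$ with $\alpha_{i'}\ge\alpha/2$, and let
\[
j=\lfloor\alpha_{i'}/s\rfloor,\qquad m=K-\alpha_{i'}+j.
\]
Note that $0\le j\le k$ and $0\le m\le K$.
We perform one edit, in which we delete the unelected members of $A_{i'}$ and give party 3 the list described below.

Let $F$ consist of the first $\calJ_{i'}$ members of the edited list $L_{i'}$ and the first $\calJ_i-(K-m)$ members of $L_i$.
Whichever party $i$ is, the set $F$ is formed by $Z$, the $\alpha_{i'}$ elected members of $A_{i'}$, the first $K-\alpha_{i'}$ members of $W_{i'}$, and the first $m$ members of $A_i$.
Since $K-\alpha_{i'}\le(k-j)s$, these members of $W_{i'}$ lie in its first $k-j$ blocks.
Hence
\[
\chi(F)\le z+(K+j)e_a+(k-j)Y\le z+Ke_a+jX+(k-j)Y.
\]
The last vector belongs to $\calB_h$ by \eqref{eq:segment}, and $|F|=h-(K-m)$.
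We choose $L_3$ to be $K-m$ candidates of the missing types, so that $F\cup L_3$ is admissible.

After the edit the outcome is still $\calE$.
We apply Lemma~\ref{lem:sandwich} to a run of $K-m$ transfers from party $i$ to party 3.
It shows that at most $D$ of the first $m$ members of $A_i$ are unelected, so $\alpha_i\ge m-D$.
Consequently,
\[
\alpha\ge K+j-D\ge K-1-D+\frac{\alpha}{2s}.
\]
In particular $\alpha\ge K-1-D$.
Substituting this bound in the right hand side gives
\begin{equation}
\label{eq:lower}
\alpha\ge(K-1-D)\Big(1+\frac1{2s}\Big)\ge K+\frac k2-\frac32(1+D).
\end{equation}

From \eqref{eq:upper} and \eqref{eq:lower} we obtain $k/2\le7CD+2$.
Since $k\ge8$, it follows that $D\ge k/(28C)$.
This proves \ref{gap:b} with $\eta=\beta/(28C)$.
\end{proof}

\section{Consequences on the Design of Parity Laws}
\label{sec:consequences}

Laws usually bound the representation of {\it groups}, that is, of sets of types.
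Two groups $G$ and $H$ {\it cross} if the sets $G\cap H$, $G\setminus H$, $H\setminus G$ and $[d]\setminus(G\cup H)$ are all nonempty.
For instance, women and young people cross.

\begin{corollary}
\label{cor:groups}
Let $\gamma(1)>0$ and let $\calG$ be a family of groups.
\begin{enumerate}[label=(\alph*)]
\item If no two groups of $\calG$ cross, then every type constraint given by lower and upper bounds on these groups has a valid mechanism that is monotone, non-bossy and faithful.
\item If $G,H\in\calG$ cross, then for all rational $0<\ell\le u<1$, the requirement that the seat shares of $G$ and $H$ lie in $[\ell,u]$ falls in case \ref{gap:b} of Theorem~\ref{thm:gap}.
\end{enumerate}
\end{corollary}

\begin{proof}
Since the house size is fixed, bounding a group is equivalent to bounding its complement.
If no two groups cross, complementing those that contain type 1 gives a laminar family.
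The constraint is therefore M-convex, and Theorem~\ref{thm:greedy} applies.
For the second part, choose one type from each of the four sets above.
Consider the face of the polytope where all other types have share zero and both groups have share $u$.
It consists of the points $(u-\lambda,\lambda,\lambda,1-u-\lambda)$ with $0\le\lambda\le\min\{u,1-u\}$.
This is an edge with direction $(-1,1,1,-1)$.
\end{proof}

The wording of a law can decide on which side of the dichotomy it falls.
Suppose that the types are women, men and non-binary candidates.
The requirements ``as many women as men'' and ``at least as many women as men'' both have an edge with direction $(1,1,-2)$, so they force a linear error on monotone and non-bossy mechanisms.
The requirements ``at most half women and at most half men'' and ``at least half women'' involve no crossing groups, so the greedy mechanism enforces them with error zero when $h$ is even.

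We finish with an explicit bound for several parity constraints.
Let the types be the vectors in $\{0,1\}^k$, and call a committee {\it balanced} if each of the $k$ attributes takes the value one for exactly $h/2$ of its members.

\begin{theorem}
\label{thm:parities}
Let $\gamma(1)>0$, let $h$ be even, and let the admissible committees be the balanced ones.
\begin{enumerate}[label=(\alph*)]
\item For every valid, monotone and non-bossy mechanism $\calM$, there is a two-party instance in which $\calT(v)$ is balanced and $|\calT(v)\cap\calM(v)|\le h/2^{k-1}$.
\item If $2^k$ divides $h$, there is a valid, monotone and non-bossy mechanism $\calM$ with $|\calT(v)\cap\calM(v)|\ge h/2^k$ in every instance.
\end{enumerate}
\end{theorem}

\begin{proof}
For the first part, take an initial state with party seats $(h,0)$, and let $x$ be the type vector of its outcome.
The types split into $2^{k-1}$ pairs of complementary vectors, so some pair $t,\bar t$ satisfies $x_t+x_{\bar t}\le h/2^{k-1}$.
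By an edit, give party 2 a list with $h/2$ candidates of type $t$ and $h/2$ of type $\bar t$.
Then transfer all the seats to party 2, one at a time.
By Lemma~\ref{lem:moves}, each transfer replaces exactly one elected candidate.
The committee is balanced before and after the replacement, so the two candidates agree on every attribute.
Hence the final outcome still has type vector $x$.
The final type oblivious solution is the list of party 2.
It is balanced, and at most $x_t+x_{\bar t}$ of its members are elected.

For the second part, run the greedy mechanism with the constraint that every type has exactly $h/2^k$ seats.
A single vector is an M-convex set, so this mechanism is monotone and non-bossy, and its outcomes are balanced.
If the outcome differs from $\calT(v)$, the first disagreement in the ranking is a member of $\calT(v)$ who is rejected because her type is full.
At that point $h/2^k$ members of $\calT(v)$ have already been elected.
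\end{proof}

Theorems~\ref{thm:gap} and~\ref{thm:parities} rely on non-bossiness.
We do not know whether parity on two attributes can be enforced by a monotone and faithful mechanism that is allowed to be bossy.
By Theorem~\ref{thm:characterization}, such a mechanism could not be prefix optimal.

\section{Appendix}

We show that non-bossiness cannot be removed from Theorem~\ref{thm:characterization}\,\ref{ch:b}.
Let $h=2$, $d=4$ and $\calB=\{e_1+e_2,\ e_2+e_3,\ e_3+e_4\}$.
This constraint is not M-convex, as shown by $x=e_1+e_2$, $y=e_3+e_4$ and $t=1$.

Consider the following mechanism.
Each party has two {\it nominees}: its top candidate, and its best candidate who forms an admissible pair with her.
A party with both seats elects its nominees.
If two parties $i<j$ have one seat each, we choose an admissible pair with one nominee from each, giving priority to the better nominee of $i$ and then to the better nominee of $j$.

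Such a pair exists.
Each party has one nominee of odd type and one of even type, which gives two pairs across the parties with one odd and one even type.
The only inadmissible pair of this kind is $\{1,4\}$.
If both pairs were inadmissible, the nominees of party $i$ would have types $1$ and $4$, which is impossible.
The mechanism is therefore valid, and it is faithful by construction.

Suppose that an elected candidate $c$ gains votes.
The set of nominees of her party does not change: if $c$ overtakes the top candidate, then the latter is her best admissible partner.
If her party has both seats after the gain, then $c$ is elected.
Otherwise the party seats are the same as before, and the only possible change is that $c$ becomes the better nominee of her party.
She is then still chosen, so the mechanism is monotone.

\end{document}
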